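# Tensor Recovery by Correlated Total Variation: A Short Proof for Robust PCA and a Corrected Rate for Completion

Claude

*Autonomous unpublished manuscript*

**Abstract.** Tensor correlated total variation (t-CTV) penalizes the nuclear norms of the gradients of a tensor. Wang, Peng, Qin, Wang and Meng stated two exact-recovery guarantees for it, one for tensor completion (TC) and one for tensor robust principal component analysis (TRPCA). Neither can be proved in its literal generality, because both have counterexamples. The TRPCA guarantee needs only a restriction of its scope, and we give it a short proof with no dual certificate. For the Fourier transform and the authors' choices of smooth directions, the proof yields their full rank and sparsity range with their parameter $\lambda$. It also lets the errors be chosen adversarially on their random support. The TC guarantee is wrong by a power of the dimension, already at rank one. We prove a corrected rate and show that its exponent is optimal for two smooth directions.

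## 1 Introduction

Images and videos, stored as tensors, often have low rank and vary little between neighboring entries. The t-CTV regularizer of Wang et al. [1] expresses both properties in one convex term. The main result of [1] is that minimizing it recovers a tensor exactly, either from a random subset of its entries [1, Theorem 4] or from a sparsely corrupted copy [1, Theorem 6].

The difficulty is that the data are entries of the tensor, while the regularizer sees only their differences, and the difference operator is nearly singular on slowly varying tensors. This does little harm in TRPCA, where most corrupted entries have clean neighbors. In TC the samples are far apart, and it changes the answer. Our contributions are the following.

1. We prove the TRPCA guarantee from two short lemmas (Theorem 3 and Appendix D). For the discrete Fourier transform (DFT) and all the sets of directions proposed in [1], nothing in [1, Theorem 6] is weakened. Other transforms and directions are covered under additional hypotheses, and some such hypothesis is necessary (Proposition 1).
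2. We disprove the TC guarantee, using the DFT and the two spatial directions (Theorem 2).
3. We prove a corrected TC guarantee under the same incoherence conditions (Theorem 1).

Section 2 discusses earlier work, Sections 3 and 4 fix notation, Section 5 states the results, and Section 6 concludes. The proofs are in the appendices. Appendix D does not depend on Appendices B and C.

## 2 Related Works

### 2.1 Low-rank recovery

The standard analysis of robust PCA is that of Candès, Li, Ma and Wright [2]. It reduces to random error signs and bounds the angle between the error support and the tangent space. It then builds a dual certificate in two parts, one by Gross's golfing scheme [3] and one by a Neumann series. Certificate arguments were carried to tensors in [4], [5], [6]. Our proof of Theorem 1 uses golfing, together with Chen's idea of tracking row and column norms [7].

For Theorem 3 we instead prove an inequality of null-space type, as in compressed sensing. The closest work we know is that of Gong, Lai and Ma [8]. Using generic chaining, they bound the $\ell_1$ mass that a tangent-space matrix can place on a random set. Lemma 2 below treats all tensors, by charging the normal component to the nuclear norm. The analogous quantity for null vectors of subsampled unitary matrices is studied in [9]. Symmetrization followed by contraction is a standard device, used for matrix completion in [10].

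### 2.2 Low-rank and smooth recovery

Correlated total variation for matrices was analyzed by Peng et al. [11] through a modified golfing scheme. Later work on nuclear norms of transformed data also uses certificates [12], [13]. According to [1, Remark 3], so does the supplement of [1]. We have not examined that supplement, and we use no result of [1].

We handle the gradient in TRPCA with Lindley's queueing recursion [14]. The dyadic decomposition used for TC is in the spirit of the multiscale analysis of total variation by Needell and Ward [15]. The counterexample is an interpolation of Whitney type.

## 3 The t-SVD Framework

Tensors have size $n_1\times\cdots\times n_d$. Put
$$n=\max(n_1,n_2),\quad n_{(2)}=\min(n_1,n_2),\quad N=n_3\cdots n_d,\quad \Lambda=\log(nN).$$
The number of entries is $M=n_1n_2N\le e^{2\Lambda}$. A position is written $x=(i,j,t)$, where $t$ indexes the $N$ faces, and $e_x$ is the corresponding basis tensor. The norms $\|\cdot\|_1$ and $\|\cdot\|_\infty$ are entrywise, and $P_S$ keeps the entries in a set $S$. Auxiliary tensors may be complex, with $\langle\mathcal X,\mathcal Y\rangle=\operatorname{Re}\sum_x\overline{\mathcal X_x}\mathcal Y_x$.

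The transform of [1], [6] acts on the index $t$ by a matrix $\sqrt\ell\,L$, with $L$ unitary. Let $\theta=\max_{f,t}|L_{ft}|$. For the DFT, $\ell=N$ and $|L_{ft}|=N^{-1/2}$ for all $f,t$.

**Definition 1 (slices and norms).** The slices of $\mathcal X$ are the matrices $\hat{\mathcal X}_f=\sum_tL_{ft}\mathcal X(:,:,t)$. Its t-SVD rank is the largest rank of a slice, and
$$\|\mathcal X\|_*=\sum_f\|\hat{\mathcal X}_f\|_*,\qquad \|\mathcal X\|=\max_f\|\hat{\mathcal X}_f\|.$$

Thus $|\langle\mathcal X,\mathcal Y\rangle|\le\|\mathcal X\|\,\|\mathcal Y\|_*$. The tensor nuclear norm of [1] equals $\ell^{-1/2}\|\cdot\|_*$.

## 4 The t-CTV Regularizer

**Definition 2 (t-CTV [1]).** Let $(Dv)_i=v_{i+1}-v_i$, with cyclic indices, and let $\nabla_k\mathcal T=\mathcal T\times_kD$ apply $D$ along mode $k$. For a set $\Gamma$ of $\gamma$ modes,
$$\|\mathcal T\|_{\text{t-CTV}}=\frac1{\gamma\sqrt\ell}\sum_{k\in\Gamma}\|\nabla_k\mathcal T\|_*.$$

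Fix a real tensor $\mathcal T_0$ of t-SVD rank $R$. The skinny t-SVD of $\nabla_k\mathcal T_0$ writes its slices as $U_{k,f}\Sigma_{k,f}V_{k,f}^*$. Here $U_{k,f}$ and $V_{k,f}$ have $R_k$ orthonormal columns, and $R_k$ is the t-SVD rank of $\nabla_k\mathcal T_0$.

Let $\mathcal Q_k$ have slices $U_{k,f}V_{k,f}^*$. Let $P_k^\perp$ be the orthogonal projection that acts on slice $f$ by
$$X\mapsto(I-U_{k,f}U_{k,f}^*)\,X\,(I-V_{k,f}V_{k,f}^*),$$
and let $P_k=I-P_k^\perp$. The usual subgradient inequality is
$$\|\nabla_k(\mathcal T_0+\mathcal H)\|_*-\|\nabla_k\mathcal T_0\|_*\ \ge\ \langle\mathcal Q_k,\nabla_k\mathcal H\rangle+\|P_k^\perp\nabla_k\mathcal H\|_*.\tag{1}$$
To see it, let the slices of $\mathcal W$ be the polar factors of those of $P_k^\perp\nabla_k\mathcal H$. Then $\|\mathcal Q_k+\mathcal W\|\le1$, and pairing $\mathcal Q_k+\mathcal W$ with $\nabla_k(\mathcal T_0+\mathcal H)$ gives (1).

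## 5 Recovery by t-CTV Minimization

### 5.1 Models

In TC each entry is observed independently with probability $p$, written $\Omega\sim\operatorname{Ber}(p)$, and one solves
$$\min_{\mathcal T}\ \|\mathcal T\|_{\text{t-CTV}}\quad\text{s.t.}\quad P_\Omega\mathcal T=P_\Omega\mathcal T_0.\tag{2}$$
In TRPCA one observes $\mathcal T_0+\mathcal E_0$ and solves
$$\min_{\mathcal T,\mathcal E}\ \|\mathcal T\|_{\text{t-CTV}}+\lambda\|\mathcal E\|_1\quad\text{s.t.}\quad\mathcal T+\mathcal E=\mathcal T_0+\mathcal E_0,\qquad\lambda=1/\sqrt{n\ell}.\tag{3}$$

### 5.2 Incoherence Conditions

With $\mu$ the incoherence parameter of [1], put
$$\nu=\mu R/\ell,\qquad\beta=\nu/n_{(2)}.$$

**Definition 3.** The *standard* conditions are that, for all $k\in\Gamma$ and all $i,j,t$,
$$\sum_f|L_{ft}|^2\|U_{k,f}^*e_i\|^2\le\frac\nu{n_1},\qquad\sum_f|L_{ft}|^2\|V_{k,f}^*e_j\|^2\le\frac\nu{n_2}.\tag{4}$$
The *joint* condition is that, for all $k\in\Gamma$,
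$$\|\mathcal Q_k\|_\infty^2\le\frac{\nu}{n_1n_2}=\frac\beta n.\tag{5}$$

These are the conditions of [1] in our normalization, except that [1] writes (4) only for $t=1$. For the DFT the sums do not depend on $t$, so there is no difference. Summing (4) over $i$ gives $\nu\ge R_k$. We assume $\nu\ge1$, which is therefore automatic unless every gradient vanishes.

### 5.3 Main Results

Theorem 4 of [1] asserts that, under the standard conditions, (2) succeeds with high probability once $p\ge c_0\beta\log^2(n\ell)$. We can prove this only with a smaller power of $\beta$.

**Theorem 1.** *Use the DFT, let $\{1,2\}\subseteq\Gamma$, and assume (4). There are universal constants $c_0,c_1$ such that, if*
$$p\ge c_0\gamma^2\beta^{2/3}\Lambda^2,$$
*then $\mathcal T_0$ is the unique solution of (2) with probability at least $1-c_1(nN)^{-6}$.*

A chessboard image shows that this loss cannot be avoided.

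**Theorem 2.** *Use the DFT and $\Gamma=\{1,2\}$. Let $n_1=n_2=n$ and $b\le n/2$ be powers of two, and let $u_i=(-1)^{\lfloor i/b\rfloor}$. Let $\mathcal T_0$ have first face $uu^{\mathrm T}$ and all other faces zero. Then $R=1$ and (4) holds with $\nu=b$. For $n^{-2}\le p\le1$,*
$$\mathbb P\{\mathcal T_0\text{ solves }(2)\}\le125\sqrt{bn}\;p^{3/4}.$$

Fix $b$ and $N$ (for instance $N=3$) and let $n\to\infty$. Then $\beta=b/n$, and the success probability tends to zero whenever $p=o(\beta^{2/3})$. **Hence [1, Theorem 4] is false**, and the exponent $2/3$ in Theorem 1 cannot be increased. The example is smooth in the sense of [1], since at most a fraction $1/b$ of its gradient entries are nonzero. It also satisfies (5) with $\nu=bN$, so adding joint incoherence does not help.

We now turn to TRPCA. Call mode $k$ *long* if $n_k\ge\Lambda$.

**Theorem 3.** *For each $\alpha\in(0,1]$ there are $\rho_s,c_1>0$ with the following property. Assume (4) and (5), and suppose that at least $\alpha\gamma$ modes of $\Gamma$ are long. If the transform is not the DFT, assume also $\theta^2\Lambda^8\le n$. Let $\Omega_0$ be a uniformly random set of $m$ positions, where*
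$$R\le\frac{n_{(2)}\ell}{\mu\Lambda^2}\qquad\text{and}\qquad m\le\rho_s\,n_1\cdots n_d.\tag{6}$$
*Then, with probability at least $1-c_1\gamma(nN)^{-6}$, the pair $(\mathcal T_0,\mathcal E_0)$ is the unique solution of (3) for every $\mathcal E_0$ supported in $\Omega_0$.*

**Remark 1 (comparison of statements).** The rank condition says that $\beta\Lambda^2\le1$. It forces $n_{(2)}\ge\Lambda^2$, so modes 1 and 2 are long. The sets proposed in [1] are $\{1,2\}$, $\{1,2,3\}$ and $\{1,2,4\}$, and all of them allow $\alpha=2/3$. For the DFT we have $\Lambda=\log(n\ell)$, and Theorem 3 is then [1, Theorem 6] with its constants $\rho_r=1$ and $c_2=6$. Any other $\Gamma$ that meets $\{1,2\}$ allows $\alpha=1/d$.

For an arbitrary transform with $N$ polynomial in $n$, we have $\Lambda=O(\log n)$, and the condition on $\theta$ holds for large $n$. Also, $\sum_f\|U_{k,f}^*e_i\|^2=\|\mathcal Q_k(i,:,:)\|_F^2$, so (5) implies (4) with $\theta^2N\nu$ in place of $\nu$. For the cosine transform this costs a factor of at most $2^{d-2}$.

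Some restriction on the directions and on the transform is necessary.

**Proposition 1.** *Whatever its constants, [1, Theorem 6] fails (a) for the DFT with $\Gamma=\{3\}$ and $n_3=3$, and (b) for the identity transform with $\Gamma=\{1,2\}$.*

**Remark 2 (comparison of proofs).** The proof of Theorem 3 has two steps. A summation by parts bounds $\|P_{\Omega_0}\mathcal H\|_1$ by $\frac14\|\mathcal H\|_1$ plus the weighted mass of $\nabla_k\mathcal H$ on some sparse random sets. The contraction principle shows that no tensor has much mass on such a set, relative to its $\ell_1$ norm and its normal component. Inequality (1) then finishes the proof. The sign reduction, angle estimate, golfing scheme and Neumann series of Section 2.1 are not needed.

## 6 Conclusion

The TRPCA guarantee for t-CTV follows from a direct inequality. The TC guarantee must be corrected: for two smooth directions the worst-case sampling rate has exponent $2/3$ in $\beta$, rather than $1$. We have proved the corrected rate only for the DFT with $\{1,2\}\subseteq\Gamma$. In Theorem 3 we do not claim constants independent of $\alpha$, nor that our hypotheses for other transforms are the weakest possible.

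## Appendix A: Standard Tools

The letter $C$ denotes universal constants that may change from line to line. In Theorems 1 and 3 we may assume that $\Lambda$ is large, since otherwise a large $c_1$ makes the claim empty. We use three published inequalities. Below, $\epsilon_x$ are independent uniform signs.

**(T1) Bernstein's inequality** [16, Theorem 1.6]. Let $X_s$ be independent centered $d_1\times d_2$ matrices with $\|X_s\|\le\kappa$. Suppose that $\sum_s\mathbb EX_sX_s^*$ and $\sum_s\mathbb EX_s^*X_s$ have norm at most $\sigma^2$. Then $\|\sum_sX_s\|\le C(\sigma\sqrt z+\kappa z)$ with probability at least $1-(d_1+d_2)e^{-z}$. For vectors and scalars one may take $\sigma^2=\sum_s\mathbb E\|X_s\|^2$.

**(T2) Contraction** [17, Theorem 4.12]. If $\mathbb K\subset\mathbb R^M$ is bounded and $F:\mathbb R_+\to\mathbb R_+$ is convex and nondecreasing, then
$$\mathbb EF\Big(\tfrac12\sup_{v\in\mathbb K}\Big|\sum_x\epsilon_x|v_x|\Big|\Big)\le\mathbb EF\Big(\sup_{v\in\mathbb K}\Big|\sum_x\epsilon_xv_x\Big|\Big).$$

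**(T3) Norm of a random matrix** [18, Corollary 3.12, applied to the symmetric dilation]. Let $X$ be a real $n_1\times n_2$ matrix with independent, symmetrically distributed entries, of variance at most $q$ and modulus at most $\kappa$. Then $\|X\|\le C(\sqrt{qn}+\kappa\sqrt z)$ with probability at least $1-2ne^{-z}$.

## Appendix B: Proof of Theorem 1

Since $p\le1$, we have $\beta\le1$. Put $\psi(\mathcal H)=\sum_{k=1,2}\|P_k^\perp\nabla_k\mathcal H\|_*$ and define the norm
$$[\mathcal W]=\max\Big\{\frac{\|\mathcal W\|_\infty}{\beta\sqrt N},\ \max_i\frac{\|\mathcal W(i,:,:)\|_F}{\sqrt{\beta N}},\ \max_j\frac{\|\mathcal W(:,j,:)\|_F}{\sqrt{\beta N}}\Big\}.$$
It is invariant under cyclic shifts, so $[\nabla_k^{\mathrm T}\mathcal W]\le2[\mathcal W]$. For the DFT, (4) gives
$$\sum_f\|U_{k,f}^*e_i\|^2\le\beta N,\qquad\sum_f\|V_{k,f}^*e_j\|^2\le\beta N.\tag{7}$$
By (7) and Cauchy–Schwarz, $[\mathcal Q_k]\le1$.

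**Lemma 1.** *Let $0<\varepsilon\le1$, let $S\sim\operatorname{Ber}(q)$ with $q\ge\varepsilon^{-2}\beta^{2/3}\Lambda$, and fix $\mathcal W$. With probability at least $1-e^{-10\Lambda}$, there is a tensor $\mathcal W'$, determined by $\mathcal W$ and $S$, such that for all $\mathcal H$ vanishing on $S$,*
$$[\mathcal W']\le C\varepsilon[\mathcal W],\qquad|\langle\mathcal W-\mathcal W',\mathcal H\rangle|\le C\varepsilon[\mathcal W]\,\psi(\mathcal H).$$

*Proof.* Normalize $[\mathcal W]=1$. Put $\mathcal Z_x=\xi_x\mathcal W_x$, where $\xi_x=1-q^{-1}\mathbf 1_{x\in S}$. The $\xi_x$ are independent and centered, with $|\xi_x|\le1/q$ and $\mathbb E\xi_x^2\le1/q$. If $\mathcal H$ vanishes on $S$, then $\langle\mathcal W,\mathcal H\rangle=\langle\mathcal Z,\mathcal H\rangle$.

*Step 1: averages of $\mathcal Z$.* Call $\mathcal Y=\mathcal Z\times_1A\times_2B$ a *$w$-average* if $A,B$ are fixed doubly stochastic matrices with entries at most $1/w$. Such matrices have norm at most 1, and their rows and columns have squared length at most $1/w$. Put $\tau_w=\varepsilon\beta^{1/6}w^{-1/2}\le1$. We claim that, with high probability,
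$$\|\mathcal Y\|\le C\tau_w,\qquad[P_k\mathcal Y]\le C\tau_w\quad(k=1,2).\tag{8}$$
Every use of (T1) in this proof has $z=20\Lambda$.

Let $a_i,b_j$ be the columns of $A,B$. Then
$$\hat{\mathcal Y}_f=\sum_{x=(i,j,t)}\xi_x\mathcal W_xL_{ft}\,a_ib_j^{\mathrm T}.$$
Each term has norm at most $\beta/(qw)$. The two variance matrices are bounded by $\frac\beta{qw}AA^{\mathrm T}$ and $\frac\beta{qw}BB^{\mathrm T}$. Since $\beta/(qw)\le\tau_w^2/\Lambda$, (T1) gives the first bound in (8).

Now drop the index $k$, fix a row $r$, and consider the vector
$$v_r=(e_r^{\mathrm T}\hat{\mathcal Y}_fV_f)_f=\sum_{x=(i,j,t)}\xi_x\mathcal W_xA_{ri}\,(L_{ft}b_j^{\mathrm T}V_f)_f.$$
The last factor has length at most $\sqrt\beta$, by (7) and convexity. So (T1) applies to $v_r/\sqrt{\beta N}$, again with $\kappa=\sigma^2=\beta/(qw)$. It gives $\|v_r\|\le C\tau_w\sqrt{\beta N}$. The same bound holds for $(U_f^*\hat{\mathcal Y}_fe_j)_f$.

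The slices of $P\mathcal Y$ are
$$\hat{\mathcal Y}_fV_fV_f^*+U_fU_f^*\hat{\mathcal Y}_f-U_fU_f^*\hat{\mathcal Y}_fV_fV_f^*.$$
Use (7) and Cauchy–Schwarz on the tensor formed by the first terms. Its $r$-th row has norm $\|v_r\|$, and its columns have norm at most $\|\mathcal Y\|\sqrt{\beta N}$. Its entries in row $r$ have modulus at most $\|v_r\|\sqrt\beta$. The second tensor is treated symmetrically, and the third has $[\,\cdot\,]\le\|\mathcal Y\|$. This proves (8).

*Step 2: a dyadic decomposition.* Let $\bar w$ be the power of two in $(\frac12\beta^{-1/3},\beta^{-1/3}]$, so that $\bar w\le n_{(2)}$. The matrix $I+D^{\mathrm T}$ is a cyclic shift, and $F_w=\frac1w\sum_{s=0}^{w-1}(I+D^{\mathrm T})^s$ is a moving average. We have $F_{2w}-F_w=\frac w2D^{\mathrm T}F_w^2$, and hence
$$F_{2w}^2-F_w^2=wD^{\mathrm T}K_w,\qquad K_w=\tfrac12F_w^2(F_w+F_{2w}).$$
Telescoping over the powers of two $w<\bar w$ gives
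$$\mathcal Z=\mathcal Y_0-\sum_{w<\bar w}\sum_{k=1,2}w\,\nabla_k^{\mathrm T}\mathcal Y_{k,w},\qquad\mathcal Y_0=\mathcal Z\times_1F_{\bar w}^2\times_2F_{\bar w}^2.$$
Here $\mathcal Y_{1,w}=\mathcal Z\times_1K_w\times_2F_w^2$ and $\mathcal Y_{2,w}=\mathcal Z\times_1F_{2w}^2\times_2K_w$ are $w$-averages. Set
$$\mathcal W'=\mathcal Y_0-\sum_{w,k}w\,\nabla_k^{\mathrm T}P_k\mathcal Y_{k,w}.$$
For $\mathcal H$ vanishing on $S$,
$$\langle\mathcal W-\mathcal W',\mathcal H\rangle=-\sum_{w,k}w\,\langle\mathcal Y_{k,w},P_k^\perp\nabla_k\mathcal H\rangle.$$
Since $\sum_{w<\bar w}w\tau_w\le C\varepsilon$, both assertions follow from (8) once we show $[\mathcal Y_0]\le C\varepsilon$.

Write $\mathcal Y_0=\mathcal Y\times_1F_{\bar w}\times_2F_{\bar w}$, where $\mathcal Y$ is a $\bar w$-average. The rows and columns of $\mathcal Y_0$ then have norm at most $\sqrt{N/\bar w}\,\|\mathcal Y\|\le C\varepsilon\sqrt{\beta N}$. Each entry of $\mathcal Y_0/(\beta\sqrt N)$ has the form $\sum_x\xi_xc_x$, with $|c_x|\le\bar w^{-2}$ and $\sum_x|c_x|\le1$. Apply (T1) with $\kappa=\sigma^2=1/(q\bar w^2)\le4\varepsilon^2/\Lambda$ to bound it by $C\varepsilon$.

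We used (T1) at most $C\Lambda e^{2\Lambda}$ times, always with $d_1+d_2\le2e^\Lambda$. A union bound completes the proof. ∎

*Proof of Theorem 1.* Let $J=\lceil\log_2(2M)\rceil\le C\Lambda$ and $\eta=1/(16\gamma)$. By coupling, we may assume that $\Omega$ contains $J$ independent $\operatorname{Ber}(p/J)$ sets. For $c_0$ large, Lemma 1 applies to each of them with $C\varepsilon=\eta$.

Start from a fixed $\mathcal W$ and apply the lemma successively with these sets. Except with probability $Je^{-10\Lambda}$, every $\mathcal H$ vanishing on $\Omega$ satisfies
$$|\langle\mathcal W,\mathcal H\rangle|\le[\mathcal W]\Big(2\eta\,\psi(\mathcal H)+\frac{\beta\sqrt N}{2M}\|\mathcal H\|_1\Big).\tag{9}$$
Use (9) for the $M$ tensors $\beta\sqrt N\,e_x$, each of norm $[\,\cdot\,]=1$. Summing and rearranging gives
$$\beta\sqrt N\,\|\mathcal H\|_1\le4M\eta\,\psi(\mathcal H).$$
Thus $\psi(\mathcal H)>0$ for $\mathcal H\ne0$, and the parenthesis in (9) is at most $4\eta\psi(\mathcal H)$.

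Now use (9) for $\mathcal W=\sum_{k\in\Gamma}\nabla_k^{\mathrm T}\mathcal Q_k$, which has $[\mathcal W]\le2\gamma$. It gives $|\langle\mathcal W,\mathcal H\rangle|\le\frac12\psi(\mathcal H)$. By (1), every feasible perturbation $\mathcal H\neq0$ raises the objective by at least $\psi(\mathcal H)/(2\gamma\sqrt\ell)>0$. The total failure probability is at most $(M+1)Je^{-10\Lambda}\le Ce^{-6\Lambda}$. ∎

## Appendix C: Proof of Theorem 2

If $X$ is the first face of a tensor and the other faces vanish, then all slices equal $X/\sqrt N$. The t-CTV of the tensor is therefore
$$c(X)=\tfrac12\big(\|DX\|_*+\|XD^{\mathrm T}\|_*\big).$$
The vector $Du$ has $n/b$ nonzero entries, each $\pm2$. So (4) holds with $\nu=b$, and $c(uu^{\mathrm T})=2n/\sqrt b$. We construct a matrix $X$ that agrees with $uu^{\mathrm T}$ at the samples in the first face and satisfies
$$\mathbb E\,c(X)\le250\,n^{3/2}p^{3/4}.\tag{10}$$
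If $\mathcal T_0$ solves (2), then $c(X)\ge2n/\sqrt b$. The theorem thus follows from (10) and Markov's inequality.

*The interpolant.* Let $\bar w$ be the largest power of two with $\bar w\le p^{-1/2}$. For each power of two $w\le\bar w$, partition $\mathbb Z_n$ into intervals $I$ of length $w$, and put
$$\phi_I(i)=\big(1-\operatorname{dist}(i,I)/w\big)_+.$$
Give each sample $x\in\mathbb Z_n^2$ a *scale*: the largest such $w$ for which no other sample lies within $\ell_\infty$ distance $2(w-1)$ of $x$. The value $w=1$ always qualifies.

Let $I\times I'$ be the cell of that scale containing $x$. The matrix $\phi_I\phi_{I'}^{\mathrm T}$ equals 1 at $x$. It vanishes beyond distance $2(w-1)$ from $x$, and hence at every other sample. Multiply it by the observed value at $x$, and let $X$ be the sum over all samples.

*Its cost.* Let $\Phi_w$ be the $n\times(n/w)$ matrix with columns $\phi_I$, and let $m_w$ be the number of samples of scale $w$. These samples lie in distinct cells. Therefore
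$$X=\sum_w\Phi_wC_w\Phi_w^{\mathrm T},$$
where $C_w$ has $m_w$ entries $\pm1$ and is otherwise zero.

Both $\Phi_w$ and $D\Phi_w$ have at most 3 nonzero entries per row and $3w$ per column. These entries have modulus at most $1$ and $1/w$, respectively. By Schur's test, $\|\Phi_w\|\le3\sqrt w$ and $\|D\Phi_w\|\le3/\sqrt w$. Hence
$$c(X)\le9\sum_w\|C_w\|_*\le9\sum_w\sqrt{nm_w/w}.$$

A sample of scale $w<\bar w$ has another sample within distance $4w-2$, so $\mathbb Em_w\le64n^2p^2w^2$. The same bound holds for $w=\bar w$, because $\mathbb Em_{\bar w}\le n^2p$ and $p\bar w^2>1/4$. By Jensen's inequality,
$$\mathbb E\,c(X)\le72\,n^{3/2}p\sum_{w\le\bar w}\sqrt w\le250\,n^{3/2}p\sqrt{\bar w}.$$
This proves (10). ∎

## Appendix D: Proof of Theorem 3

The hypotheses give $\beta\Lambda^2\le1$, $\Lambda^2\le n$ and $\theta\Lambda^4\le\sqrt n$. For the DFT the last inequality reads $\Lambda^8\le e^\Lambda$, which holds because $\Lambda$ is large.

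### D.1 Mass on a sparse random set

**Lemma 2.** *Fix $k\in\Gamma$ and $h\ge1$. Let $S$ contain each position independently, with probability at most $q=e^{-3h}$. With probability at least $1-Ce^{-7\Lambda}$, every real tensor $\mathcal G$ satisfies*
$$\|P_S\mathcal G\|_1\le C\eta\,\big(\|\mathcal G\|_1+\sqrt n\,\|P_k^\perp\mathcal G\|_*\big),\qquad\eta=e^{-h}+\frac{\beta\Lambda}h+\Lambda^{-5/2}.$$

*Proof.* Write $P=P_k$. By enlarging $S$, assume that its indicators $\delta_x$ all have mean $q$. Let $\mathbb K$ be the set of real $\mathcal G$ with $\|\mathcal G\|_1+\sqrt n\|P^\perp\mathcal G\|_*\le1$. Put $\mathcal Z_x=\epsilon_x\delta_x$ and
$$\Delta=\sup_{\mathcal G\in\mathbb K}\Big|\sum_x(\delta_x-q)|\mathcal G_x|\Big|,\qquad\Psi=\sup_{\mathcal G\in\mathbb K}|\langle\mathcal Z,\mathcal G\rangle|.$$
On $\mathbb K$ we have $\|P_S\mathcal G\|_1\le q+\Delta$, so it suffices to show $\Delta\le C\eta$.

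We first bound $\Psi$. Always $\Psi\le1$. Since $\langle\mathcal Z,\mathcal G\rangle=\langle P\mathcal Z,\mathcal G\rangle+\langle\mathcal Z,P^\perp\mathcal G\rangle$, also
$$\Psi\le\max\big(\|\operatorname{Re}P\mathcal Z\|_\infty,\ \|\mathcal Z\|/\sqrt n\big).\tag{11}$$

View $P$ as an $M\times M$ orthogonal projection matrix. By (4), its diagonal entries $\|Pe_x\|_F^2$ are at most $2\beta$. So each entry of $\operatorname{Re}P\mathcal Z$ has the form $Y=\sum_xc_x\mathcal Z_x$, with $|c_x|\le2\beta$ and $\sum_xc_x^2\le2\beta$. Take $s=h/(2\beta)$ and use $\cosh y-1\le\frac12y^2e^{|y|}$:
$$\log\mathbb Ee^{\pm sY}\le q\sum_x(\cosh(sc_x)-1)\le qs^2\beta e^h\le se^{-h}.$$
By Markov's inequality, $|Y|\le e^{-h}+20\beta\Lambda/h$ except with probability $2e^{-10\Lambda}$.

The real part of a slice $\hat{\mathcal Z}_f$ has independent symmetric entries of variance at most $q$, and so does the imaginary part. By (T1), all these entries have modulus at most $\kappa=C(\sqrt{q\Lambda}+\theta\Lambda)$, except with probability $Ce^{-8\Lambda}$. Replace larger entries by zero and apply (T3) with $z=10\Lambda$. Except with probability $Ce^{-8\Lambda}$,
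$$\|\mathcal Z\|\le C\big(\sqrt{qn}+\sqrt q\,\Lambda+\theta\Lambda^{3/2}\big)\le C\sqrt n\,\big(e^{-h}+\Lambda^{-5/2}\big).$$
So (11) gives $\mathbb P\{\Psi>a\}\le Ce^{-8\Lambda}$, where $a=C\eta\ge\Lambda^{-5/2}$.

Now let $F(y)=(y-a)_+$. To symmetrize, replace $q$ by an independent copy of $\delta_x$, insert the signs $\epsilon_x$, and use convexity. Then apply (T2) conditionally on $S$:
$$\mathbb EF(\Delta/4)\le\mathbb EF\Big(\tfrac12\sup_{\mathcal G\in\mathbb K}\Big|\sum_x\epsilon_x\delta_x|\mathcal G_x|\Big|\Big)\le\mathbb EF(\Psi)\le\mathbb P\{\Psi>a\}.$$
The last step uses $\Psi\le1$. Hence $\mathbb P\{\Delta>8a\}\le Ce^{-8\Lambda}/a\le Ce^{-7\Lambda}$. ∎

### D.2 Passing to the gradient

Fix a long mode $k$, and write $x+r$ for the position $r$ cyclic steps from $x$ along that mode. Let $K$ be the power of two in $(\Lambda/2,\Lambda]$, and let $w$ range over $1,2,4,\dots,K$. For a set $\Omega$, let $s_r(x)$ count its points in the *window* $\{x,x-1,\dots,x-r+1\}$. Put
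$$S_w=\{x:\ s_w(x)>w/8\}.$$

**Lemma 3.** *If $S_K$ is empty, then every tensor $\mathcal H$ satisfies*
$$\|P_\Omega\mathcal H\|_1\le\tfrac14\|\mathcal H\|_1+\sum_ww\,\|P_{S_w}\nabla_k\mathcal H\|_1.$$

*Proof.* Define the queue length
$$a_x=\max_{0\le r\le K}\big(s_r(x)-r/4\big)\ \ge0.$$
Since $S_K$ is empty, the maximum is never attained at $r=K$. We may therefore extend a maximizing window for $x-1$ by the position $x$. This gives
$$a_x\ge a_{x-1}+\mathbf 1_{x\in\Omega}-\tfrac14.$$
Multiply by $|\mathcal H_x|$ and sum by parts:
$$\|P_\Omega\mathcal H\|_1-\tfrac14\|\mathcal H\|_1\le\sum_xa_x\big(|\mathcal H_x|-|\mathcal H_{x+1}|\big)\le\sum_xa_x|(\nabla_k\mathcal H)_x|.$$
If $a_x>0$, take a maximizer $r$ and the power of two with $r\le w<2r$. Then $s_w(x)\ge s_r(x)>r/4>w/8$. So $x\in S_w$ and $a_x\le r\le w$, which proves the lemma. ∎

### D.3 Completion of the proof

Let $g\ge8$ be a constant to be chosen, and define $\rho$ by $2\rho^{1/8}=e^{-3g}$. First take $\Omega\sim\operatorname{Ber}(\rho)$, and fix a long mode $k\in\Gamma$. A union bound over the subsets of a window gives
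$$\mathbb P\{x\in S_w\}\le2^w\rho^{w/8}=e^{-3gw}.$$
In particular, $S_K$ is empty except with probability $Me^{-3gK}\le e^{-10\Lambda}$.

A window of length $w$ meets at most $2w-2$ others. So the positions can be split into $2w$ fixed classes, within each of which the windows are disjoint. Within a class, the events $\{x\in S_w\}$ are independent. Apply Lemma 2 with $h=gw$ to the part of $S_w$ in each class, and insert the result in Lemma 3. Since $\|\nabla_k\mathcal H\|_1\le2\|\mathcal H\|_1$, we obtain for all real $\mathcal H$
$$\|P_\Omega\mathcal H\|_1\le\big(\tfrac14+2\varepsilon\big)\|\mathcal H\|_1+\varepsilon\sqrt n\,\|P_k^\perp\nabla_k\mathcal H\|_*,\tag{12}$$
where
$$\varepsilon=C\sum_{w\le K}w^2\Big(e^{-gw}+\frac{\beta\Lambda}{gw}+\Lambda^{-5/2}\Big)\le C\Big(e^{-g}+\frac{\beta\Lambda^2}g+\Lambda^{-1/2}\Big).$$
Lemma 2 was used at most $4\Lambda$ times, so (12) fails with probability at most $Ce^{-6\Lambda}$.

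Because $\beta\Lambda^2\le1$, we have $\varepsilon\le\alpha/16$ once $g$ and $\Lambda$ are large in terms of $\alpha$. Average (12) over the long modes of $\Gamma$, of which there are at least $\alpha\gamma$. Except with probability $C\gamma e^{-6\Lambda}$, all real $\mathcal H$ satisfy
$$2\|P_\Omega\mathcal H\|_1\le\tfrac34\|\mathcal H\|_1+\frac{\sqrt n}\gamma\sum_{k\in\Gamma}\|P_k^\perp\nabla_k\mathcal H\|_*.\tag{13}$$

Put $\rho_s=\rho/2$. For large $\Lambda$, Chebyshev's inequality gives $|\Omega|\ge m$ with probability at least $1/2$. Conditionally on this event, a uniformly chosen $m$-subset of $\Omega$ has the law of $\Omega_0$. Property (13) passes to subsets. It therefore holds for $\Omega_0$, with at most twice the failure probability.

Finally, let $\mathcal E_0$ be any tensor supported in $\Omega_0$. Every other feasible pair in (3) has the form $(\mathcal T_0+\mathcal H,\mathcal E_0-\mathcal H)$ with $\mathcal H\ne0$. By the triangle inequality and (5),
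$$\|\mathcal E_0-\mathcal H\|_1-\|\mathcal E_0\|_1\ge\|\mathcal H\|_1-2\|P_{\Omega_0}\mathcal H\|_1,\qquad\sqrt n\,|\langle\mathcal Q_k,\nabla_k\mathcal H\rangle|\le2\sqrt\beta\,\|\mathcal H\|_1.$$
Combine these bounds with (1), (13) and $\sqrt\beta\le1/\Lambda$. The increase of the objective, divided by $\lambda$, is at least
$$\frac{\sqrt n}\gamma\sum_{k\in\Gamma}\|P_k^\perp\nabla_k\mathcal H\|_*+\big(1-2\sqrt\beta\big)\|\mathcal H\|_1-2\|P_{\Omega_0}\mathcal H\|_1\ \ge\ \Big(\frac14-\frac2\Lambda\Big)\|\mathcal H\|_1>0.\qquad∎$$

## Appendix E: Proof of Proposition 1

Let $d=3$, let $n_1=n_2=n$ be even, and let $u_i=(-1)^i$.

In case (a), let $\mathcal T_0$ have first face $uu^{\mathrm T}$ and the other two faces zero, and let $n\to\infty$. In case (b), let every face equal $uu^{\mathrm T}$, fix a large $n$, and let $N\to\infty$. Here $\ell=1$.

In both cases $R=1$ and $\mu=O(1)$. So the rank condition $R\le\rho_rn\ell/(\mu\log^2(n\ell))$ of [1] holds, and the success probability asserted there tends to 1.

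Take $m=\lfloor\min(\rho_s,\frac12)M\rfloor$, and let $\mathcal E_0$ be the indicator of $\Omega_0$. The tubes $\{(i,j,t):1\le t\le3\}$ in (a), and the faces in (b), are disjoint sets of fixed size whose number tends to infinity. With probability tending to 1, one of them lies entirely in $\Omega_0$. Its indicator $\mathcal H$ has $\nabla_k\mathcal H=0$ for all $k\in\Gamma$. The feasible pair $(\mathcal T_0+\mathcal H,\mathcal E_0-\mathcal H)$ then has a strictly smaller objective than $(\mathcal T_0,\mathcal E_0)$. ∎
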